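\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\begin{document}

\title{A $20/7$-Approximation for Co-flow Scheduling with Release Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-flow is a group of packets that must cross a switch. In each time slot the switch delivers a matching of released packets, and a co-flow completes when its last packet is delivered. The goal is to minimize the total weighted completion time.

We give a deterministic $20/7$-approximation ($20/7<2.858$) for this problem when demands and release times are polynomially bounded, and a $(20/7+\eps)$-approximation when they are written in binary. The best published ratio with release times is $1821/575\approx 3.167$. The algorithm assigns packets to blocks of consecutive slots, and a packet may only use blocks that begin after its release. A new rounding lemma makes this restriction affordable. It needs one unit of spare capacity per port and block, except for a total shortfall of one unit that each port may distribute over the blocks in its own way.

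For polynomially bounded inputs, the ratio $20/7$ also holds with arbitrary integer port capacities, and the ratio $2c/(c-1)$ is attainable when all capacities are at least $c\ge2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Data-parallel programs alternate between computing and exchanging data, and a stage of computation usually cannot start until the whole preceding exchange is over. Chowdhury and Stoica~\cite{CS12} introduced co-flows to model such exchanges. The network is a switch with $m$ input ports and $m$ output ports, each of which handles one packet per time slot. A co-flow, or job, is a set of packets, and only the delivery time of its last packet matters.

The data for an exchange does not exist until the stage that produces it has finished, so packets come with release times. We study the total weighted completion time objective in this general setting. The problem contains concurrent open shop scheduling. It is therefore NP-hard to approximate within $2-\eps$, even if all release times are zero~\cite{SS13}.

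Ahmadi et al.~\cite{AKPY17} and Shafiee and Ghaderi~\cite{SG17} gave a $5$-approximation, and a $4$-approximation for zero release times. Im and Purohit~\cite{IP17} stated a $(2+\eps)$-approximation for the general problem, including non-uniform port capacities. They later reported that their last rounding step is incorrect, and suggested that a valid replacement might still improve on the known ratios. Rohwedder and Schnaars~\cite{RS25} found such a replacement and obtained $4.36$ in general and $140/41$ for zero release times. Most recently, Cherniavskii et al.~\cite{CFK26} lowered these two ratios to $1821/575\approx3.167$ and $58/21\approx2.762$.

\subsection{Our Result}

We improve the ratio for the general problem.

\begin{theorem}
\label{thm:main}
Co-flow scheduling with release times, under the total weighted completion time objective, has a deterministic $20/7$-approximation if demands and release times are polynomially bounded. If they are written in binary, it has a deterministic $(20/7+\eps)$-approximation for every fixed $\eps>0$.
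\end{theorem}

The theorem allows packets of one job to have different release times. It does not restore the factor $2$ stated in~\cite{IP17}, and it does not improve the ratio $58/21$ for the special case of zero release times.

\medskip\noindent
\emph{Other Extensions.} The method also handles ports that carry several packets per slot, and other norms of the completion times $C_j$.

\begin{theorem}
\label{thm:ext}
Suppose that demands and release times are polynomially bounded, and that each port $v$ has an integer capacity $c_v\ge1$. There are deterministic algorithms with the following ratios:
\begin{enumerate}
\item[(i)] $20/7$ for the total weighted completion time;
\item[(ii)] $2c/(c-1)$ for the same objective, if $c=\min_v c_v\ge2$;
\item[(iii)] $3+\eps$ for the objective $(\sum_j w_jC_j^p)^{1/p}$, for any fixed $p\ge1$ and $\eps>0$.
\end{enumerate}
\end{theorem}

By part (ii), the ratio $2+\eps$ does hold on such inputs once every capacity is at least $1+2/\eps$.

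\subsection{Our Techniques}

\paragraph{Previous Approaches.}
The valid first step of~\cite{IP17}, developed further by Im, Moseley, Pruhs and Purohit~\cite{IMPP19}, slows down an LP solution by a random factor. This produces deadlines that cost at most twice the optimum and that a \emph{fractional} schedule can meet. To obtain an integral schedule, Rohwedder and Schnaars~\cite{RS25} group the slots into blocks, assign packets to blocks by iterated rounding, and schedule each block by K\H{o}nig's theorem. Every block needs two extra slots. Cherniavskii et al.~\cite{CFK26} reduce this to one extra slot, and to none in one designated block.

Release times are an obstacle to this method, since K\H{o}nig's theorem may put a packet in any slot of its block. In~\cite{CFK26} they are handled after the iterated rounding, by list edge coloring.

\paragraph{Our Approach.}
We keep the blocks, but we handle release times before rounding. A packet receives fractional mass only in blocks that begin after its release. Two ingredients keep the cost of this rule low.

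The first is an explicit transformation of the LP solution that looks only a short way into the future. We obtain it by averaging the slowed-down schedules instead of sampling one, and then adjusting the weights so that $B$ units of fractional work use only the first $B-1$ slots of the LP. Slowing down goes back to Schulz and Skutella~\cite{SS97}. Applying a fixed linear kernel to a time-indexed LP solution is also familiar from min-sum covering problems~\cite{BBFT21}.

The second ingredient deals with the packets that still miss the start of a block. Their mass moves to the next block. The amount that moves differs from port to port, so some ports lose their spare slot in one block and others in the next. A single designated block cannot accommodate both kinds. We prove that a designated block is unnecessary: it suffices that at each port the shortfalls in spare capacity add up to at most one (Lemma~\ref{lem:round}). The proof builds on the port-by-port count of~\cite{CFK26}. That argument ends with a linear dependence that comes from all ports sharing the designated block. We have no such dependence, and the iteration can get stuck. When it does, its constraint matrix is square and nonsingular, and any nonzero term of the determinant yields the desired assignment.

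Finally, as in~\cite{RS25,CFK26}, we try a few block sequences and bound the best one by a weighted average. Five sequences suffice.

\subsection{Other Related Work}

The first constant ratios for co-flow scheduling are due to Qiu, Stein and Zhong~\cite{QSZ15}. Fukunaga~\cite{Fuk22} proved nonconstructively that a time-indexed LP has integrality gap at most $4$ with release times. The ratio $2+\eps$ is known when matchings are replaced by the independent sets of a matroid~\cite{IMPP19}. It is also known when the optimum is large compared with the total weight~\cite{RS25}; see~\cite{RS26} for a version on general graphs. Iterated rounding with a small additive violation goes back to Beck and Fiala~\cite{BF81}. A violation of one in every block also follows from the theorem of Kir\'aly, Lau and Singh~\cite{KLS12} on degree-bounded matroids.

\section{Problem Definition and Notation}
\label{sec:prelim}

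Let $V$ be the set of input and output ports, and let $J$ be the set of jobs. Job $j$ has a weight $w_j\ge0$ and a nonempty list of \emph{flows}. A flow $f$ has an input port, an output port, an integer demand $d_f\ge1$ and an integer release time $r_f\ge0$. It consists of $d_f$ identical packets, each of which inherits this release time. We view the packets as the edges of a bipartite multigraph $(V,E)$. We write $E_j$ for the packets of job $j$, $E(v)$ for the packets at port $v$, and $r_e$ for the release time of packet $e$.

A \emph{schedule} gives each packet $e$ an integer slot $t>r_e$ so that the packets in each slot form a matching. The completion time $C_j$ is the last slot used by $E_j$. The minimum of $\sum_jw_jC_j$ is denoted by $\OPT$.

We write $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. We use K\H{o}nig's edge coloring theorem~\cite{Kon16}: a bipartite multigraph of maximum degree at most $n$ can be partitioned into $n$ matchings in polynomial time.

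\section{Linear Programming}
\label{sec:lp}

\subsection{A Simplifying Assumption}
\label{sec:simplifying}

An empty slot after the last release time can be deleted, so some optimal schedule ends by time $T=\max_er_e+|E|$. Except in Section~\ref{sec:remove}, we assume that $T$ is polynomial in the input size.

\subsection{LP Formulation}

The variable $x_{e,t}\ge0$ is the fraction of packet $e$ sent in slot $t\in[T]$. The variable $L_j$ bounds the mean delivery time of each packet of job $j$. We call the following program $\LP$; it is essentially the relaxation of an integer program stated in~\cite{CFK26}.
\begin{align}
\min\quad&\sum_{j\in J}w_jL_j\nonumber\\
\text{subject to}\quad&\sum_{t}x_{e,t}=1&&\forall e\in E,\label{lp:assign}\\
&\sum_{e\in E(v)}x_{e,t}\le1&&\forall v\in V,\ t\in[T],\label{lp:cap}\\
&x_{e,t}=0&&\forall e\in E,\ t\le r_e,\label{lp:rel}\\
&\sum_tt\,x_{e,t}\le L_j\le T&&\forall j\in J,\ e\in E_j.\label{lp:mean}
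\end{align}
An optimal schedule gives a feasible solution with $L_j=C_j$, so the value of $\LP$ is at most $\OPT$. The program has polynomial size.

For a feasible solution $(x,L)$, define the \emph{level} of job $j$ as $N_j=\lfloor2L_j\rfloor$. Constraints \eqref{lp:assign}, \eqref{lp:rel} and \eqref{lp:mean} give $L_j\ge r_e+1$ for $e\in E_j$. Hence
\begin{equation}
\label{eq:level}
2\le2r_e+2\le N_j\le2L_j<N_j+1\qquad\text{for all }e\in E_j.
\end{equation}

\section{Rounding}
\label{sec:rounding}

Fix any feasible solution $(x,L)$ of $\LP$. The rounding is guided by a plan, which divides time into blocks and says which levels must be finished by the end of each block.

\begin{definition}
\label{def:plan}
A \emph{plan} consists of integer pairs $(B_1,R_1),\dots,(B_k,R_k)$ and an index $\kappa\in[k]$. We require $2\le B_1<\dots<B_k$ and $B_k\ge\max_jN_j$. With $B_0=R_0=0$, we also require for every $i\in[k]$ that
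\begin{align}
R_i-R_{i-1}&\ge B_i-B_{i-1}+1-\ind{i=\kappa},\label{plan:length}\\
B_i&\le R_{i-1}+2+\ind{i=\kappa}.\label{plan:ahead}
\end{align}
\emph{Block $i$} consists of the slots $R_{i-1}+1,\dots,R_i$. For a job $j$, let $i(j)$ be the least $i$ with $B_i\ge N_j$.
\end{definition}

Condition \eqref{plan:length} provides a spare slot in every block but one. Condition \eqref{plan:ahead} limits how far a block looks ahead in the LP solution. We proceed in three steps.
\begin{enumerate}
\item In Section~\ref{sec:fractional} we distribute each packet of job $j$ fractionally over those blocks $i\le i(j)$ that begin after its release.
\item In Section~\ref{sec:integral} we round this assignment without overloading any block. This gives a schedule with $C_j\le R_{i(j)}$ for all $j$.
\item In Section~\ref{sec:plans} we give five plans for which a weighted average of these bounds is at most $\frac{20}{7}L_j$.
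\end{enumerate}

\subsection{Reduction to Block Assignment}
\label{sec:fractional}

For integers $B\ge2$ and $t\ge1$, define
\[
K_B(t)=\frac{2(B-t)^+}{B-1}=2\Big(1-\frac{t-1}{B-1}\Big)^+,
\]
and put $K_0=0$. The second expression shows that $K_B(t)$ is nondecreasing in $B$. The first shows that
\begin{equation}
\label{eq:kernel}
\sum_{t\ge1}K_B(t)=B\qquad\text{and}\qquad K_B(t)=0\ \text{ for }t\ge B.
\end{equation}
For a packet $e$ and $i\in[k]$, let
\[
G_e(i)=\sum_tK_{B_i}(t)\,x_{e,t},\qquad
F_e(i)=\begin{cases}G_e(i)&\text{if }r_e\le R_{i-1},\\0&\text{otherwise,}\end{cases}
\]
and let $G_e(0)=F_e(0)=0$. Thus $G_e(i)$ is the service offered to $e$ in the first $i$ blocks, and $F_e$ postpones that service until $e$ is released. Both sequences are nondecreasing in $i$. We stop serving a packet when it has received one unit:
\begin{equation}
\label{eq:z}
z_{e,i}=\min\{1,F_e(i)\}-\min\{1,F_e(i-1)\}.
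\end{equation}
Note that $0\le z_{e,i}\le F_e(i)-F_e(i-1)$.

\begin{lemma}
\label{lem:cover}
Let $e\in E_j$. Then $\sum_iz_{e,i}=1$. If $z_{e,i}>0$, then $r_e\le R_{i-1}$ and $i\le i(j)$.
\end{lemma}

\begin{proof}
If $z_{e,i}>0$ then $F_e(i)>0$, and so $r_e\le R_{i-1}$. The other two claims follow once we show that $F_e(i)\ge1$ for $i=i(j)$.

By \eqref{eq:level} and \eqref{plan:ahead}, we have $2r_e+2\le N_j\le B_i\le R_{i-1}+3$. Hence $r_e\le(R_{i-1}+1)/2<R_{i-1}+1$. As $r_e$ is an integer, $r_e\le R_{i-1}$. Therefore
\[
F_e(i)=G_e(i)\ge\sum_t\frac{2(B_i-t)}{B_i-1}\,x_{e,t}\ge\frac{2B_i-2L_j}{B_i-1}>1,
\]
where the last step uses $2L_j<N_j+1\le B_i+1$.
\end{proof}

The \emph{slack} of port $v$ in block $i$ is $s_{v,i}=R_i-R_{i-1}-\sum_{e\in E(v)}z_{e,i}$.

\begin{lemma}
\label{lem:slack}
For every port $v$ there is a number $\delta\in[0,1]$ such that $s_{v,\kappa}\ge\delta$, $s_{v,\kappa+1}\ge1-\delta$ (if $\kappa<k$), and $s_{v,i}\ge1$ for all other $i$. In particular, $\sum_i(1-s_{v,i})^+\le1$.
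\end{lemma}

\begin{proof}
Let $\delta_i=\sum_{e\in E(v)}(G_e(i)-F_e(i))\ge0$ be the service at $v$ that is postponed beyond block $i$, so $\delta_0=0$. For $i\ge1$, only packets with $r_e\ge R_{i-1}+1$ contribute to $\delta_i$. By \eqref{lp:rel} and \eqref{eq:kernel}, they contribute only through slots $t$ with
\[
R_{i-1}+2\le t\le B_i-1.
\]
By \eqref{plan:ahead}, this range is empty unless $i=\kappa$ and $B_\kappa=R_{\kappa-1}+3$. In that case $B_\kappa\ge3$, and the range is the single slot $B_\kappa-1$. Then \eqref{lp:cap} gives $\delta_\kappa\le2/(B_\kappa-1)\le1$. So $\delta_i=0$ for $i\ne\kappa$, and $\delta:=\delta_\kappa$ lies in $[0,1]$.

Since $K_{B_i}\ge K_{B_{i-1}}$, \eqref{lp:cap} and \eqref{eq:kernel} give
\begin{align*}
\sum_{e\in E(v)}z_{e,i}
&\le\sum_t\big(K_{B_i}(t)-K_{B_{i-1}}(t)\big)\sum_{e\in E(v)}x_{e,t}\;-\;\delta_i+\delta_{i-1}\\
&\le B_i-B_{i-1}-\delta_i+\delta_{i-1}.
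\end{align*}
With \eqref{plan:length} we obtain $s_{v,i}\ge1-\ind{i=\kappa}+\delta_i-\delta_{i-1}$. These are the claimed bounds. The shortfalls $(1-s_{v,i})^+$ therefore add up to at most $(1-\delta)+\delta=1$.
\end{proof}

\subsection{Finding an Integral Assignment}
\label{sec:integral}

The number $\delta$ in Lemma~\ref{lem:slack} depends on the port. The next lemma shows that this does no harm. Theorem~4 of~\cite{CFK26} corresponds to the case in which the shortfalls of all ports lie in one common block.

\begin{lemma}
\label{lem:round}
Let $(V,E)$ be a loopless multigraph, and let $u_{v,i}$ be integers for $v\in V$ and $i\in[k]$. Let $z\in[0,1]^{E\times[k]}$ be rational, with $\sum_iz_{e,i}=1$ for all $e$. Put $s_{v,i}=u_{v,i}-\sum_{e\in E(v)}z_{e,i}$, and suppose that
\begin{equation}
\label{eq:budget}
\sum_{i\in[k]}(1-s_{v,i})^+\le1\qquad\text{for every }v\in V.
\end{equation}
Then one can find in polynomial time a map $\phi:E\to[k]$ such that $z_{e,\phi(e)}>0$ for all $e$, and $|\{e\in E(v):\phi(e)=i\}|\le u_{v,i}$ for all $v$ and $i$.
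\end{lemma}

\begin{proof}
We modify a vector $y\in[0,1]^{E\times[k]}$, starting from $y=z$. An entry $(e,i)$ is \emph{live} if $0<y_{e,i}<1$. Only live entries are ever changed. An edge is live if it has a live entry, and a vertex is live if it meets a live edge. The \emph{excess} of a pair $(v,i)$ is
\[
a_{v,i}=|\{e\in E(v):y_{e,i}>0\}|-u_{v,i},
\]
and the pair is \emph{critical} if $a_{v,i}\ge1$. Excesses never increase. If a pair is not critical, then every map $\phi$ within the support of $y$ respects its bound. We maintain two invariants:
\begin{enumerate}
\item[(a)] $\sum_iy_{e,i}=1$ for every edge $e$;
\item[(b)] $\sum_{e\in E(v)}y_{e,i}=u_{v,i}-s_{v,i}$ for every critical pair $(v,i)$.
\end{enumerate}
Here $s_{v,i}$ always denotes the initial slack, which is nonnegative by \eqref{eq:budget}. By (b), every critical pair satisfies
\begin{equation}
\label{eq:contribution}
\sum_{e\in E(v):\,(e,i)\text{ live}}(1-y_{e,i})
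=\sum_{e\in E(v):\,y_{e,i}>0}(1-y_{e,i})=a_{v,i}+s_{v,i}.
\end{equation}
The right side is positive, so critical pairs occur only at live vertices. If $y$ is integral, there is thus no critical pair, and we are done. Suppose that $y$ is not integral.

\medskip\noindent
\emph{The linear system.}
Take the live entries as unknowns. Take the equation (a) for each live edge, and the equation (b) for each critical pair. Let $A_v$ be the set of indices $i$ such that $(v,i)$ is critical. Call a live vertex $v$ \emph{closed} if every live entry $(e,i)$ with $e\in E(v)$ has $i\in A_v$, and \emph{open} otherwise.

At a closed vertex $v$, the equations (b) at $v$ and the equations (a) of the live edges at $v$ have the same sum. So we may delete one equation (b) at each closed vertex without changing the solution set. Let $q_v$ be the number of equations (b) that remain at $v$. Thus $q_v=|A_v|-1$ if $v$ is closed, and $q_v=|A_v|$ if $v$ is open.

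\medskip\noindent
\emph{Counting.}
For a live vertex $v$, let
\[
\nu_v=\sum_{(e,i)\text{ live},\ e\in E(v)}(1-y_{e,i}).
\]
The live entries of a live edge sum to one. Hence $\nu_v$ is the number of live entries at $v$ minus the number of live edges at $v$. In particular, $\nu_v$ is an integer.

Condition \eqref{eq:budget} gives $\sum_{i\in A_v}s_{v,i}\ge|A_v|-1$. Summing \eqref{eq:contribution} over $A_v$, we get
\begin{equation}
\label{eq:nu}
\nu_v\ge2|A_v|-1+\sum_{i\in A_v}(a_{v,i}-1).
\end{equation}
If $v$ is closed, this implies $\nu_v>2q_v$. If $v$ is open, then a live entry outside the critical pairs adds a positive amount to $\nu_v$. So \eqref{eq:nu} is strict, and by integrality
\[
\nu_v\ge2q_v+\sum_{i\in A_v}(a_{v,i}-1).
\]
Every edge has two endpoints, so summing over the live vertices gives
\[
\#\{\text{live entries}\}-\#\{\text{live edges}\}=\frac12\sum_v\nu_v\ge\sum_vq_v.
\]
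The system therefore has at least as many unknowns as equations. Moreover, if the two numbers are equal, then no vertex is closed and every critical pair has excess exactly one.

\medskip\noindent
\emph{Case 1: the columns of the system are linearly dependent.}
Replace the live entries by an extreme point of the polytope of solutions with coordinates in $[0,1]$. Because the columns are dependent, an extreme point has a coordinate equal to $0$ or $1$. The invariants are preserved and the number of live entries drops. We then repeat the procedure.

\medskip\noindent
\emph{Case 2: the columns are linearly independent.}
By the count above, the matrix is square and nonsingular. Hence every critical pair has excess one, and its equation was not deleted. Some term in the expansion of the determinant is nonzero. That is, there is a bijection that matches each equation to a live entry occurring in it. We find one by bipartite matching.

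For a live edge $e$, let $(e,\phi(e))$ be the entry matched to its equation (a). For any other edge, let $\phi(e)$ be the index with $y_{e,\phi(e)}=1$. Then $\phi$ lies within the support of $y$, and hence of $z$. Consider a critical pair $(v,i)$. Its equation is matched to a live entry $(e,i)$ with $e\in E(v)$. The equation of $e$ is matched to a different entry, so $\phi(e)\ne i$. Of the $u_{v,i}+1$ edges at $v$ with a positive entry at index $i$, at most $u_{v,i}$ are therefore mapped to $i$. Thus $\phi$ has the required properties.

\medskip
Case 1 occurs at most $k|E|$ times. Each time we solve a linear program with a $0/1$ matrix, whose right-hand sides are ones or initial loads minus integers. So the running time is polynomial.
\end{proof}

\begin{corollary}
\label{cor:schedule}
Given a feasible solution of $\LP$ and a plan, one can find a schedule with $C_j\le R_{i(j)}$ for every job $j$. The running time is polynomial in the size of the solution and in $R_k$.
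\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:cover} and~\ref{lem:slack}, we can apply Lemma~\ref{lem:round} to the vector \eqref{eq:z} with $u_{v,i}=R_i-R_{i-1}$. The packets assigned to block $i$ form a bipartite multigraph whose maximum degree is at most the length of the block. K\H{o}nig's theorem schedules them within the block. By Lemma~\ref{lem:cover}, all of them have $r_e\le R_{i-1}$, and no packet of job $j$ is assigned to a block after $i(j)$.
\end{proof}

\subsection{Choosing the Blocks}
\label{sec:plans}

The algorithm solves $\LP$, applies Corollary~\ref{cor:schedule} to each of the five plans below, and returns the cheapest schedule. A plan with parameters $(b,\tau)$ has
\begin{equation}
\label{eq:periodic}
B_i=b+(i-2)\tau,\qquad R_i=B_i+i-1\qquad\text{for }i\ge2.
\end{equation}
It ends at the first $k\ge2$ with $B_k\ge\max_jN_j$. The weights in the last column are used only in the analysis.

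\begin{center}
\begin{tabular}{c|cc|cccc|c}
Plan&$(b,\tau)$&$\kappa$&$(B_1,R_1)$&$(B_2,R_2)$&$(B_3,R_3)$&$(B_4,R_4)$&Weight\\\hline
1&$(4,2)$&1&$(3,3)$&$(4,5)$&$(6,8)$&$(8,11)$&$2/7$\\
2&$(5,2)$&1&$(3,3)$&$(5,6)$&$(7,9)$&$(9,12)$&$2/7$\\
3&$(4,3)$&1&$(2,2)$&$(4,5)$&$(7,9)$&$(10,13)$&$1/7$\\
4&$(5,3)$&1&$(3,3)$&$(5,6)$&$(8,10)$&$(11,14)$&$1/7$\\
5&$(6,3)$&2&$(2,3)$&$(6,7)$&$(9,11)$&$(12,15)$&$1/7$
\end{tabular}
\end{center}

For $i=1,2$, conditions \eqref{plan:length} and \eqref{plan:ahead} can be read off the table. For $i\ge3$, we have $R_i-R_{i-1}=B_i-B_{i-1}+1$ and $B_i-R_{i-1}=\tau-(i-2)\le2$. So all five satisfy Definition~\ref{def:plan}.

Let $P_h(N)$ be the completion time that plan $h$ guarantees at level $N$. That is, $P_h(N)=R_i$ for the least $i$ with $B_i\ge N$.

\begin{lemma}
\label{lem:average}
For every integer $N\ge2$,
\[
2P_1(N)+2P_2(N)+P_3(N)+P_4(N)+P_5(N)\le10N.
\]
\end{lemma}

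\begin{proof}
For $N=2$ the left side is $6+6+2+3+3=20$. For $N=3$ it is $6+6+5+3+7=27$.

Let $N\ge4$. Every plan has $B_1<N$ and $4\le b\le\tau+3$. So $\lceil(N-b)/\tau\rceil\ge0$, and by \eqref{eq:periodic} the plan guarantees
\[
b+1+(\tau+1)\Big\lceil\frac{N-b}{\tau}\Big\rceil.
\]
We have $\sum_{b=4}^{\tau+3}\lceil(N-b)/\tau\rceil=N-4$. Indeed, the sum vanishes at $N=4$, and exactly one term grows by one when $N$ grows by one. Therefore
\begin{align*}
P_1(N)+P_2(N)&=11+3(N-4)=3N-1,\\
P_3(N)+P_4(N)+P_5(N)&=18+4(N-4)=4N+2.
\end{align*}
Twice the first line plus the second equals $10N$.
\end{proof}

The cheapest of the five schedules costs at most their weighted average. By Corollary~\ref{cor:schedule}, Lemma~\ref{lem:average} and \eqref{eq:level}, its cost is at most
\begin{equation}
\label{eq:final}
\frac{10}{7}\sum_jw_jN_j\le\frac{20}{7}\sum_jw_jL_j.
\end{equation}
For an optimal solution of $\LP$, this is at most $\frac{20}{7}\OPT$. This proves the first part of Theorem~\ref{thm:main}.

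\section{Removing the Simplifying Assumption}
\label{sec:remove}

Suppose now that demands and release times are written in binary. There may be exponentially many slots, blocks and packets. We deal with these in turn, and only the first step affects the ratio. The schedule is output as a list of matchings, each with an interval of slots in which it is repeated.

\subsection{LP Formulation}

Let $t_1=1$ and $t_{h+1}=\lfloor(1+\eps)t_h\rfloor+1$. Partition $[T]$ into intervals by starting a new interval at every $t_h$ and at every $r_f+1$. There are polynomially many intervals, and any two slots in one interval differ by a factor of at most $1+\eps$.

Restrict $\LP$ so that $x_{e,t}$ depends only on the flow containing $e$ and the interval containing $t$. The restricted program has polynomial size. Take an optimal solution of $\LP$, and average it over the packets of each flow and the slots of each interval. This preserves \eqref{lp:assign}--\eqref{lp:rel}, and \eqref{lp:mean} holds with $\min\{T,(1+\eps)L_j\}$ in place of $L_j$. Solving the restricted program thus gives a compactly described feasible solution of $\LP$, of value at most $(1+\eps)\OPT$.

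\subsection{Shortening the Plans}

Fix one of the five plans. Let $i_0=2$ and $i_{h+1}=i_h+\lfloor(i_h+1)/3\rfloor$. This sequence grows geometrically. By \eqref{eq:periodic} and $\tau\le3$,
\[
B_{i_{h+1}}\le B_{i_h}+i_h+1=R_{i_h}+2.
\]
Keep only the pairs $(B_i,R_i)$ of the plan whose index is $1$, some $i_h$, or some $i(j)$. Polynomially many pairs remain, and we claim that they form a plan.

The first two blocks are unchanged, and $\kappa\le2$. Let $2\le i<i'$ be consecutive retained indices. Then $R_{i'}-R_i=B_{i'}-B_i+(i'-i)$, which gives \eqref{plan:length}. Also $i_h\le i<i'\le i_{h+1}$ for some $h$, so $B_{i'}\le R_{i_h}+2\le R_i+2$, which gives \eqref{plan:ahead}. Since every index $i(j)$ is retained, the bounds on the completion times do not change.

\subsection{Rounding}

All packets of a flow $f$ have the same values in \eqref{eq:z}; call them $z_{f,i}$. They can be computed by summing arithmetic progressions over the intervals.

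Assign $\lfloor d_fz_{f,i}\rfloor$ packets of $f$ to block $i$ outright, and reduce the bounds $u_{v,i}$ at its two ports by this number. The fractional parts of the numbers $d_fz_{f,i}$ add up to the number of unassigned packets of $f$, which is less than the number of blocks. Lay these fractional parts end to end and cut them at the integers. This gives a fractional assignment of each remaining packet that uses only blocks with $z_{f,i}>0$. All slacks are unchanged, so Lemma~\ref{lem:round} applies to the polynomially many remaining packets.

In a block of length $n$, the assigned packets are described by an $m\times m$ integer matrix with row and column sums at most $n$. Add dummy packets to make all these sums equal to $n$. Repeatedly find a perfect matching in the support and subtract it as many times as possible. Each step makes an entry zero, so at most $m^2$ matchings are used, with multiplicities adding up to $n$. Flows with the same two ports are served one after another in the slots given to that pair of ports.

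By \eqref{eq:final}, the best of the five schedules costs at most $\frac{20}{7}(1+\eps)\OPT$. Rescaling $\eps$ completes the proof of Theorem~\ref{thm:main}.

\section{Extensions to Port Capacities and Other Norms}
\label{sec:extensions}

We now prove Theorem~\ref{thm:ext}, under the assumption of Section~\ref{sec:simplifying}. Port $v$ may handle $c_v$ packets in each slot, so the right side of \eqref{lp:cap} becomes $c_v$.

\subsection{Arbitrary Capacities}

Define $z$ by \eqref{eq:z} as before, and let $u_{v,i}=c_v(R_i-R_{i-1})$. Lemma~\ref{lem:cover} is unaffected. Apply the proof of Lemma~\ref{lem:slack} with all loads at $v$ divided by $c_v$. It shows that the slacks are at least $c_v\delta$ in block $\kappa$, at least $c_v(1-\delta)$ in block $\kappa+1$, and at least $c_v$ elsewhere, for some $\delta\in[0,1]$. Since $c_v\ge1$, condition \eqref{eq:budget} holds.

After rounding, port $v$ has at most $c_vn$ packets in a block of length $n$. Split it into at most $c_v$ copies of degree at most $n$, and apply K\H{o}nig's theorem. Corollary~\ref{cor:schedule} and the bound \eqref{eq:final} follow. This proves part (i).

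\subsection{Large Capacities}

Suppose that all capacities are at least $c\ge2$, and let $\lambda=1-1/c$. Now every slot can be a block of its own. This case needs only the previously known rounding with one spare unit in every block. For $1\le i\le4T$, let
\[
H_i(t)=\int_{t-1}^{t}2\Big(1-\frac{\theta}{\lambda i}\Big)^+d\theta,\qquad F_e(i)=\sum_tH_i(t)\,x_{e,t}.
\]
Put $H_0=0$ and $F_e(0)=0$, and define $z$ by \eqref{eq:z}.

Since $H_i(t)=0$ for $t>i$, we have $z_{e,i}=0$ for $i\le r_e$. The function $H_i$ is nondecreasing in $i$, and $\sum_{t\ge1}H_i(t)=\lambda i$. Hence the load of port $v$ in any slot is at most $\lambda c_v\le c_v-1$. Finally, for $e\in E_j$,
\[
F_e(i)\ge2\Big(1-\frac{L_j-1/2}{\lambda i}\Big),
\]
which is at least one as soon as $i\ge(2L_j-1)/\lambda$. Lemma~\ref{lem:round} with $u_{v,i}=c_v$ thus gives a schedule with
\[
C_j\le\Big\lceil\frac{2L_j-1}{\lambda}\Big\rceil\le\frac{2L_j}{\lambda}=\frac{2c}{c-1}\,L_j.
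\]
This proves part (ii).

\subsection{Other Norms}

Plan 2 has $(B_i,R_i)=(2i+1,3i)$ for all $i\ge1$. A job with $i(j)=i$ has $N_j\ge2i$. So this one plan gives
\[
C_j\le\tfrac32N_j\le3L_j\qquad\text{for all jobs }j\text{ simultaneously.}
\]
The function $(\sum_jw_jL_j^p)^{1/p}$ is convex and nondecreasing in each $L_j$. Its minimum over the feasible region of $\LP$ is a lower bound on the optimum, and the ellipsoid method finds a feasible point within a factor $1+\eps/3$ of that minimum. Rounding this point with Plan 2 proves part (iii).

\begin{thebibliography}{99}

\bibitem{AKPY17}
S.~Ahmadi, S.~Khuller, M.~Purohit, and S.~Yang.
\newblock On scheduling coflows.
\newblock In {\em IPCO}, pages 13--24, 2017.

\bibitem{BBFT21}
N.~Bansal, J.~Batra, M.~Farhadi, and P.~Tetali.
\newblock Improved approximations for min sum vertex cover and generalized min sum set cover.
\newblock In {\em SODA}, 2021.

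\bibitem{BF81}
J.~Beck and T.~Fiala.
\newblock ``Integer-making'' theorems.
\newblock {\em Discrete Applied Mathematics}, 3(1):1--8, 1981.

\bibitem{CFK26}
M.~Cherniavskii, A.~Fedorovich, M.~Koshelev, A.~Kupavskii, S.~Moiseev, F.~Ozhegov, and A.~Shekhovtsov.
\newblock Improved approximations for coflow scheduling via iterated rounding and stable matchings.
\newblock arXiv:2610.16068, 2026.

\bibitem{CS12}
M.~Chowdhury and I.~Stoica.
\newblock Coflow: A networking abstraction for cluster applications.
\newblock In {\em HotNets}, pages 31--36, 2012.

\bibitem{Fuk22}
T.~Fukunaga.
\newblock Integrality gap of time-indexed linear programming relaxation for coflow scheduling.
\newblock In {\em APPROX}, 2022.

\bibitem{IMPP19}
S.~Im, B.~Moseley, K.~Pruhs, and M.~Purohit.
\newblock Matroid coflow scheduling.
\newblock In {\em ICALP}, 2019.

\bibitem{IP17}
S.~Im and M.~Purohit.
\newblock A tight approximation for co-flow scheduling for minimizing total weighted completion time.
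\newblock arXiv:1707.04331, 2017. Includes the authors' notice of an error.

\bibitem{KLS12}
T.~Kir\'aly, L.~C. Lau, and M.~Singh.
\newblock Degree bounded matroids and submodular flows.
\newblock {\em Combinatorica}, 32(6):703--720, 2012.

\bibitem{Kon16}
D.~K\H{o}nig.
\newblock \"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre.
\newblock {\em Mathematische Annalen}, 77:453--465, 1916.

\bibitem{QSZ15}
Z.~Qiu, C.~Stein, and Y.~Zhong.
\newblock Minimizing the total weighted completion time of coflows in datacenter networks.
\newblock In {\em SPAA}, pages 294--303, 2015.

\bibitem{RS25}
L.~Rohwedder and L.~Schnaars.
\newblock 3.415-approximation for coflow scheduling via iterated rounding.
\newblock arXiv:2502.21197, 2025.

\bibitem{RS26}
L.~Rohwedder and L.~Schnaars.
\newblock Graph scheduling with group completion times.
\newblock arXiv:2606.31530, 2026.

\bibitem{SS13}
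S.~Sachdeva and R.~Saket.
\newblock Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover.
\newblock In {\em IEEE Conference on Computational Complexity}, pages 219--229, 2013.

\bibitem{SS97}
A.~S. Schulz and M.~Skutella.
\newblock Random-based scheduling: New approximations and LP lower bounds.
\newblock In {\em RANDOM}, pages 119--133, 1997.

\bibitem{SG17}
M.~Shafiee and J.~Ghaderi.
\newblock An improved bound for minimizing the total weighted completion time of coflows in datacenters.
\newblock arXiv:1704.08357, 2017.

\end{thebibliography}

\end{document}
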